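# Probabilistic learning of multiple languages in groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jain and Kinber, a learner reads a text for the union of $n$ languages and has to divide them into at least $m$ groups, giving a grammar for each group. We ask how far their simulation results extend to learners that succeed only with probability $p$. For classes of disjoint non-empty languages and explanatory learning, we determine exactly when such a learner can be replaced by a deterministic learner of $n'$ languages in $m'$ groups. In particular, for $2\le m<n$, randomness can always be removed without losing a group if and only if $p>(n-m+1)/(n-m+2)$. The same cut-off holds for behaviourally correct learning of disjoint languages. If languages may have finite intersections, then for fixed $m\ge2$ the explanatory cut-off is $1-2^{-\Theta(n)}$. If intersections are unrestricted, $m\ge 2$ and $n\ge4m-2$, there is no cut-off below 1, and any two different success probabilities give different explanatory learning power.

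*Keywords:* Learning in the limit; Unions of languages; Probabilistic learning; Team learning

## 1. Introduction

This paper concerns learning from data in which several concepts are mixed. Think of an archive written by six scribes. A reader may be unable to recognize each hand and yet be able to sort the scribes into three groups. Two readers may do this in different ways and both be right. If a few readers in a large committee are wrong, a majority vote may not repair the damage, since no single classification need have a majority. How reliable must the committee be before a correct classification can be extracted from its answers?

Jain and Kinber [4] formalized learning in groups within Gold's paradigm [3], following the work of Jain, Ng and Tay [5] on unions. Their criterion $[m,n]\mathbf{MultEx}$ requires convergence to grammars for at least $m$ groups of the $n$ input languages, and $[m,n]\mathbf{MultBc}$ is its behaviourally correct version. For disjoint languages they found all implications between these criteria. For instance, a learner of 6 languages in 3 groups yields a learner of 5 languages in 2 groups.

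Our goal is to find how far the hypothesis of these implications can be weakened. We assume only that the given learner succeeds with probability $p$, and we still ask for a deterministic learner in the conclusion. The implication just mentioned turns out to hold for all $p>4/5$ and to fail for $p=4/5$.

The closest earlier results concern a single target. Pitt [10,11] showed that explanatory learners can be made deterministic when $p>1/2$ for functions, and when $p>2/3$ for languages. Jain and Sharma [6,7] studied the corresponding ratios for teams of language learners. The ratio $2/3$ is optimal for explanatory learning, and it rises to $5/6$ when a learner may vacillate between two grammars. Advantages of probabilities close to 1 are known when the learning process is constrained, by mind change bounds [13] or by monotonicity [8]. We impose no such constraint. The effects below come from the freedom to choose a grouping.

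Our results are as follows. All target languages are assumed to be non-empty.

For disjoint languages, let $d=n-m$, $d'=n'-m'$ and $m'\ge2$. Then $[m,n]\mathbf{MultEx}$-learnability with probability $p$ implies deterministic $[m',n']\mathbf{MultEx}$-learnability exactly when

$$n'\le n,\qquad d\le d',\qquad p>\max\left(\frac23,\ \frac{d'+1}{2d'-d+2}\right)$$

(Corollary 17, which also covers $m'=1$). For behaviourally correct learning the same conditions suffice without the term $2/3$. We show that this is optimal whenever $d'-d+1$ divides $d$, and so in particular when $d'=d$.

Jain and Kinber close their paper by asking what happens when languages have finite or arbitrary intersections. For our question the three settings give three different answers. With finite intersections, the failure probability that can be removed from an explanatory learner is positive, but exponentially small in $n$ for fixed $m\ge2$ (Theorem 19). With arbitrary intersections, $m\ge2$ and $n\ge4m-2$, no amplification is possible in general. For all $0<p<q\le1$, some class is $[m,n]\mathbf{MultEx}$-learnable with probability $p$ but not with probability $q$ (Theorem 20).

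## 2. Notations and preliminaries

We follow [12] for recursion theory. $N$ is the set of natural numbers, and $\langle\cdots\rangle$ is a computable one-to-one coding of finite tuples. $W_g$ is the r.e. set with grammar $g$, and $W_{g,u}$ is its part enumerated in $u$ steps. A *language* is a non-empty r.e. set. A class is *disjoint* if its members are pairwise disjoint.

A *text* for $U$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numbers, $\mathrm{content}(T)$, is $U$. Its first $t$ terms form $T[t]$. A *conjecture* is a finite set of grammars, given by its canonical index. By padding, we can always use distinct grammars for the sets in a list. A *learner* is a computable map from finite sequences to conjectures.

**Definition 1.** Let $\mathcal F$ be a finite family of languages. A conjecture $h$ is *correct* for $\mathcal F$ if $\mathcal F$ has a partition into non-empty groups $\mathcal G_g$, $g\in h$, with $W_g=\bigcup\mathcal G_g$. It is *$m$-correct* if in addition $|h|\ge m$.

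**Definition 2** ([4]). Let $T$ be a text for $\bigcup\mathcal F$. A learner *$\mathbf{Ex}$-learns $\mathcal F$ in $m$ groups on $T$* if it converges on $T$ to an $m$-correct conjecture. It *$\mathbf{Bc}$-learns $\mathcal F$ in $m$ groups on $T$* if all but finitely many of its outputs are $m$-correct.

For $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, a class $\mathcal L$ is in $[m,n]\mathbf{MultI}$ if one learner $\mathbf I$-learns every $n$-element family $\mathcal F\subseteq\mathcal L$ in $m$ groups on every text for $\bigcup\mathcal F$.

A *probabilistic learner* also has access to an infinite sequence of fair coin tosses, which stays fixed during a run on a text.

**Definition 3.** A class $\mathcal L$ is in $\mathbf{Prob}_p[m,n]\mathbf{MultI}$ if some probabilistic learner meets the requirement of Definition 2 with probability at least $p$, for each $\mathcal F$ and each text.

Slowing a learner down preserves success. We therefore assume that learners halt on every input and every coin sequence, and we fix effective lists $\mathbf M_0,\mathbf M_1,\dots$ and $\mathbf P_0,\mathbf P_1,\dots$ of the slowed-down deterministic and probabilistic learners. The joint distribution of the outputs on $T[0],\dots,T[u]$ is then a finite table of rationals, computable from $T[u]$. A probabilistic learner can choose uniformly among finitely many strategies by repeated trials, which end with probability 1.

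Throughout, $1\le m\le n$ and $1\le m'\le n'$. Call $(m,n,m',n')$ *admissible* if $n'\le n$ and either $m'=1$ or $n-m\le n'-m'$.

**Theorem 4** ([4], Theorems 6, 7, 11 and Corollary 12). *If $(m,n,m',n')$ is admissible, then every disjoint class in $[m,n]\mathbf{MultI}$ is in $[m',n']\mathbf{MultI}$, for both $\mathbf I=\mathbf{Ex}$ and $\mathbf I=\mathbf{Bc}$. Otherwise, some disjoint class is in $[m,n]\mathbf{MultEx}-[m',n']\mathbf{MultBc}$.*

A conjecture $h$ *splits* $x$ and $y$ if $x\in W_g$ and $y\in W_{g'}$ for distinct $g,g'\in h$. A correct conjecture for a disjoint family never splits points of the same language.

## 3. Learning disjoint languages in groups

Fix an admissible tuple and let $d=n-m$. If $m'\ge2$, put

$$k=n'-m'+1,\qquad s=k-d\ge1,\qquad \theta=\frac{k}{k+s}.$$

If $m'=1$, put $\theta=1/2$. In both cases $\theta\ge1/2$.

We begin with the lower bounds. It will be enough to defeat each learner on one finite family.

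**Definition 5.** A *block* is a finite family of languages in which each member has a *private* element, belonging to no other member. A learner *$d$-handles* a block $\mathcal B$ if, for every non-empty $\mathcal F\subseteq\mathcal B$, it converges on every text for $\bigcup\mathcal F$ to a conjecture that is correct for $\mathcal F$ and has at least $|\mathcal F|-d$ grammars.

The next proposition uses a device from Theorems 7 and 20 of [4], in which later languages carry a code for all earlier choices.

**Proposition 6.** *Let $\mathbf N_{j,1},\dots,\mathbf N_{j,b}$ be deterministic learners, given effectively in $j$. Suppose that for every $j$ there is a block $\mathcal B_j$ of $n'$ languages such that*

*(i) at least $a$ of the learners $\mathbf N_{j,i}$ $d$-handle $\mathcal B_j$, and*

*(ii) on some text for $\bigcup\mathcal B_j$, $\mathbf M_j$ does not $\mathbf I$-learn $\mathcal B_j$ in $m'$ groups.*

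*Then some class is in $\mathbf{Prob}_{a/b}[n-d,n]\mathbf{MultEx}-[m',n']\mathbf{MultI}$. If all the blocks are disjoint, or all consist of finite languages, then the class has the same property.*

**Proof.** We build the class in stages. At stage $e$, let $c$ code $e$ together with a grammar and a private element for every language chosen earlier. Consider the learner that changes each datum $x$ to $\langle c,x\rangle$, runs $\mathbf M_e$, and changes each output grammar $g$, injectively, to a grammar for $\{x\mid\langle c,x\rangle\in W_g\}$. An index $j(c)$ of its slowed-down version is computable from $c$. Add to the class the languages $\{\langle c,x\rangle\mid x\in L\}$, for $L\in\mathcal B_{j(c)}$. By (ii), $\mathbf M_e$ fails on these $n'$ languages.

The probabilistic learner chooses $i\in\{1,\dots,b\}$ uniformly. In the limit it finds the code $c$ of the latest stage represented in its input. The private elements listed in $c$ show which earlier languages are present, and it outputs their listed grammars. For the remaining languages it runs $\mathbf N_{j(c),i}$ on the data with first component $c$, removing that component from the data and restoring it in the conjectures. By (i), it succeeds with probability at least $a/b$. ∎

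For a partition $\Pi$ of a finite set $X$, the *learner of $\Pi$* outputs, on $\sigma$, canonical grammars for the non-empty sets $P\cap\mathrm{content}(\sigma)$, $P\in\Pi$. Let $\mathcal B$ be a disjoint block with union $X$. If each member of $\mathcal B$ lies within a part of $\Pi$, and $|\Pi|\ge|\mathcal B|-d$, then this learner $d$-handles $\mathcal B$. Indeed, deleting one language from the input deletes at most one group.

**Theorem 7.** *Suppose $m'\ge2$. Some disjoint class of two-element languages is in $\mathbf{Prob}_\theta[m,n]\mathbf{MultEx}-[m',n']\mathbf{MultEx}$.*

**Proof.** Let $\mathcal B^0$ consist of $L_i=\{2i,2i+1\}$, for $0\le i<n'$. For $1\le r\le k$, obtain $\mathcal B^r$ by replacing $L_{r-1}$ and $L_r$ with $\{2r-2,2r+1\}$ and $\{2r-1,2r\}$. These blocks have the same union. Fix a computable text $T$ for it. We describe $k+s$ learners.

For $1\le i\le k$, let $I_i$ consist of $s$ cyclically consecutive elements of $\{1,\dots,k\}$, starting at $i$. Cut the row $L_0,\dots,L_{n'-1}$ just before $L_r$, for every $r\in I_i$ and every $r>k$. The unions of the segments form a partition with $n'-d$ parts. Let $\mathbf N_{j,i}$ be its learner. It $d$-handles $\mathcal B^0$, and it $d$-handles $\mathcal B^r$ whenever $r\notin I_i$. For each $r\ge1$ there are $k-s$ such values of $i$.

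The other $s$ learners are identical. On an input of length $u$, they look for the least $r\in\{1,\dots,k\}$ such that $\mathbf M_j(T[u])$ is seen within $u$ steps to split $2r-1$ and $2r$. If there is one, they act as the learner of the partition $\mathcal B^r$.

If $\mathbf M_j$ does not converge on $T$ to an $m'$-correct conjecture for $\mathcal B^0$, take $\mathcal B_j=\mathcal B^0$. The first $k$ learners $d$-handle it.

Otherwise, the limit conjecture does not put all of $L_0,\dots,L_k$ in one group, since that would allow at most $n'-k=m'-1$ groups. Let $r$ be least such that it splits $2r-1$ and $2r$, and take $\mathcal B_j=\mathcal B^r$. The limit conjecture is incorrect for this block, while $(k-s)+s=k$ of our learners $d$-handle it. Proposition 6 completes the proof. ∎

Under a divisibility condition, the same probability can be attained against behaviourally correct learners.

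**Theorem 8.** *Suppose $m'\ge2$ and $s$ divides $d$. Some disjoint class of finite languages is in $\mathbf{Prob}_\theta[m,n]\mathbf{MultEx}-[m',n']\mathbf{MultBc}$.*

**Proof.** Let $b=d/s+2$, so that $k=(b-1)s$ and $\theta=(b-1)/b$. Take a path with $bs$ edges, coloured cyclically with $b$ colours, and add $m'-2$ isolated vertices. For each colour $w$, let $\mathcal B^w$ consist of the $s$ edges of colour $w$ and the singletons of all remaining vertices. This is a disjoint block with $k+m'-1=n'$ members.

Deleting the edges of colour $i$ leaves $s+m'-1=n'-d$ components. The learner of this partition $d$-handles $\mathcal B^w$ for all $w\ne i$. Thus each block is $d$-handled by $b-1$ of these $b$ learners.

A conjecture correct for all $b$ blocks has disjoint sets and splits no edge of the path. It therefore has at most $m'-1$ grammars. Hence, on a fixed text for the vertex set, each $\mathbf M_j$ fails to $\mathbf{Bc}$-learn one of the blocks in $m'$ groups. Apply Proposition 6. ∎

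The known bounds for a single language also carry over.

**Proposition 9.** *Each of $\mathbf{Prob}_{2/3}[n,n]\mathbf{MultEx}-[1,n']\mathbf{MultEx}$ and $\mathbf{Prob}_{1/2}[n,n]\mathbf{MultEx}-[1,n']\mathbf{MultBc}$ contains a disjoint class.*

**Proof.** There are a class $\mathcal C$ and three learners such that each member of $\mathcal C$ is explanatorily learned from text by at least two of them, but no single learner explanatorily learns $\mathcal C$ [6,7]. Removing the empty set from $\mathcal C$ does not affect this.

For $K\in\mathcal C$, consider the block $\{K\times\{i\}\mid i<n'\}$. A learner of $K$ effectively gives a learner that $0$-handles this block. Conversely, a learner of all these blocks in one group would give, by projection, a learner of $\mathcal C$. So Proposition 6 applies with $a/b=2/3$.

For the second statement, use the class consisting of $N$ and the finite languages. It is the union of two explanatorily learnable classes and is not behaviourally correctly learnable from text [2,3,9]. ∎

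We now turn to the simulations. The value of $\theta$ comes from the following count.

**Proposition 10.** *Suppose $m'\ge2$ and $0<\varepsilon<1-\theta$. Let partitions of an $n$-element set, each having at least $m$ parts, be given weights totalling at least $1-\varepsilon$. Join two elements if the partitions separating them weigh at most $\varepsilon$. The resulting graph has at least $n-k+1$ components.*

**Proof.** Otherwise the graph contains a forest with $k$ edges. For a partition with at least $m$ parts, at most $n-m=d$ edges of this forest lie inside parts. So the partition separates the ends of at least $s$ edges. Summing with weights gives $(1-\varepsilon)s\le k\varepsilon$, contrary to $\varepsilon<s/(k+s)$. ∎

Fix a probabilistic learner $\mathbf P$ and a text $T$. Let $\mu(h)$ be the probability that $\mathbf P$ converges on $T$ to $h$. For a set $C$ of conjectures, write $\mu(C)=\sum_{h\in C}\mu(h)$, and likewise for other weights. As in Pitt's method [11], we work with finite descriptions of converging runs.

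**Definition 11.** A *certificate* is a triple $(t,H,v)$, where $t\in N$, $H$ is a finite set of conjectures, and $v$ assigns positive rationals to the members of $H$. Its *weight* is $v(H)$. It is *sound* if, for all $h\in H$ and $u\ge t$,

$$\Pr[\mathbf P(T[t])=\dots=\mathbf P(T[u])=h]\ge v(h).$$

**Proposition 12.** *(a) A sound certificate satisfies $v(h)\le\mu(h)$ for all $h\in H$.*

*(b) If $\alpha>0$ is rational and $\mu(C)>\alpha$, then there is a sound certificate of weight $\alpha$ with $H\subseteq C$.*

*(c) If some sound certificate has a given property that is decidable in the limit, then the least such certificate can be found in the limit from $T$.*

**Proof.** For (a), let $u$ tend to infinity. For (b), choose a finite $H\subseteq C$ and rationals $0<v(h)<\mu(h)$ with sum $\alpha$, and then take $t$ large. For (c), unsoundness is witnessed by a finite part of $T$. On $T[u]$, choose the least of the first $u$ certificates that has not been found unsound and currently appears to have the property. ∎

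Put $m''=n-k+1$ if $m'\ge2$, and $m''=1$ otherwise. The tuple $(m'',n,m',n')$ is admissible. By Theorem 4, in the next two proofs it suffices to learn $n$ languages in $m''$ groups.

**Theorem 13.** *If $p>\max(2/3,\theta)$, then every disjoint class in $\mathbf{Prob}_p[m,n]\mathbf{MultEx}$ is in $[m',n']\mathbf{MultEx}$.*

**Proof.** Let $\mathbf P$ be the given learner. Choose a rational $\varepsilon$ with $1-p<\varepsilon<\min(1/3,1-\theta)$. Let $\mathcal F$ be the input family, and let $T$ be a text for $U=\bigcup\mathcal F$.

Consider a certificate $(t,H,v)$ of weight $1-\varepsilon$. A *cell* is a set $\bigcap_{h\in H'}W_{g_h}$, where $H'\subseteq H$, $v(H')\ge1-2\varepsilon$, and $g_h\in h$ for each $h\in H'$. Form the finite graph whose vertices are the non-empty cells, with two cells adjacent if they intersect. Call the union of the cells in a component a *region*. The graph, and hence grammars for the regions, can be computed in the limit from the certificate.

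Suppose the certificate is sound. By Proposition 12(a), its conjectures that are not $m$-correct weigh less than $\varepsilon$. Since $1-2\varepsilon>\varepsilon$, every $H'$ as above contains a correct conjecture, so every cell is contained in $U$. The $m$-correct conjectures weigh more than $1-2\varepsilon$, so every member of $\mathcal F$ is contained in a cell. The regions are therefore non-empty disjoint sets with union $U$, and each input language lies in one of them. Thus they form a correct conjecture.

By Proposition 12(b), some sound certificate of weight $1-\varepsilon$ contains only $m$-correct conjectures. Its cells are unions of members of $\mathcal F$, and two members in the same cell are separated by weight at most $\varepsilon$. Hence each region lies within one component of the graph in Proposition 10, and there are at least $m''$ regions. (For $m'=1$ this is immediate.)

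The deterministic learner finds in the limit the least sound certificate of weight $1-\varepsilon$ with at least $m''$ regions. It outputs grammars for these regions. ∎

Behaviourally correct runs need not converge, and they may change their grouping infinitely often. This calls for a different simulation.

**Theorem 14.** *If $p>\theta$, then every disjoint class in $\mathbf{Prob}_p[m,n]\mathbf{MultBc}$ is in $[m',n']\mathbf{MultBc}$.*

**Proof.** Let $\mathbf P,\mathcal F,U,T$ be as before. Choose a rational $\varepsilon$ with $1-p<\varepsilon<1-\theta$. Call a finite sequence $\tau$ *good* if $\mathbf P(\tau)$ is $m$-correct with probability greater than $1-\varepsilon$. Almost all initial segments of any text for $U$ are good. Consequently the r.e. set

$$U_t=\{z\mid \Pr[z\in W_g\text{ for some }g\in\mathbf P(T[t])]>1/2\}$$

equals $U$ for all large $t$. This settles the case $m'=1$, so assume $m'\ge2$.

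Say that $\tau$ *strongly splits* $x,y$ if $\mathbf P(\tau)$ splits them with probability greater than $\varepsilon$. This relation is r.e. A good sequence never strongly splits points of the same input language.

For a finite sequence $\sigma$ and a number $t$, procedure $Q(\sigma,t)$ searches for a number $u\ge t$ and a partition of $\mathrm{content}(T[t])$ into non-empty sets $E_1,\dots,E_{m''}$, such that the concatenation $\sigma T[u]$ strongly splits every two points from different parts. If it succeeds, it outputs grammars for $V_1,\dots,V_{m''}$. Here $V_i$ consists of those $z\in U_t$ for which some extension $\tau$ of $\sigma$, with content in $U_t$, strongly splits $z$ from every point of $\mathrm{content}(T[t])-E_i$.

**Claim 15.** *Suppose $\mathrm{content}(\sigma)\subseteq U$. For all large $t$, $Q(\sigma,t)$ halts, each $L\in\mathcal F$ meets exactly one $E_i$, and $L\subseteq V_i\subseteq U$ for this $i$.*

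**Proof.** For large $t$ we have $U_t=U$, every input language is represented in $T[t]$, and all $\sigma T[u]$ with $u\ge t$ are good. Apply Proposition 10 to the $m$-correct outputs on $\sigma T[t]$, and merge components until exactly $m''$ remain. This shows that the search succeeds. By goodness, any partition it finds induces an ordered partition $\pi_t$ of $\mathcal F$.

There are only finitely many such partitions. So, for large $t$, we have $\pi_t=\pi_{t'}$ for infinitely many $t'$. Given $z\in L$, choose such a $t'\ge t$ with $z\in\mathrm{content}(T[t'])$. The sequence $\sigma T[u']$ found by $Q(\sigma,t')$ witnesses $z\in V_i$. □

**Claim 16.** *There is a $\sigma$ with content in $U$ such that, for all large $t$, the sets output by $Q(\sigma,t)$ are pairwise disjoint.*

**Proof.** We use the locking sequence argument of [1]. There is a $\sigma$ with content in $U$ such that all its extensions with content in $U$ are good. Otherwise we could build a text for $U$ with infinitely many initial segments that are not good.

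Take this $\sigma$ and a large $t$. Let $z\in L\in\mathcal F$, and let $x\in L\cap E_i$. No extension of $\sigma$ with content in $U$ strongly splits $z$ and $x$. Hence $z\notin V_j$ for $j\ne i$. □

Call a pair $(\sigma,t_0)$ *refuted* if, for some $t\ge t_0$, $Q(\sigma,t)$ halts and two of its sets intersect. Refutation is r.e. in $T$. By Claim 16, some pair with $\mathrm{content}(\sigma)\subseteq U$ is never refuted, and the learner finds the least such pair in the limit.

On $T[\ell]$, using its current pair, the learner outputs the result of $Q(\sigma,t)$ for the largest $t\le\ell$ for which the procedure halts in $\ell$ steps using only $T[\ell]$. If there is none, it outputs a default conjecture. After the pair stabilizes, these values of $t$ tend to infinity. The output sets are then pairwise disjoint and eventually satisfy Claim 15. So they eventually form $m''$-correct conjectures. ∎

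Combining Theorems 4, 7, 8, 13 and 14 with Proposition 9, we obtain the following.

**Corollary 17.** *Let $0<p\le1$.*

*(a) Every disjoint class in $\mathbf{Prob}_p[m,n]\mathbf{MultEx}$ is in $[m',n']\mathbf{MultEx}$ if and only if $(m,n,m',n')$ is admissible and $p>\max(2/3,\theta)$.*

*(b) Suppose the tuple is admissible, and either $m'=1$ or $s$ divides $d$. Every disjoint class in $\mathbf{Prob}_p[m,n]\mathbf{MultBc}$ is in $[m',n']\mathbf{MultBc}$ if and only if $p>\theta$.*

*(c) For $2\le m<n$ and $(m',n')=(m,n)$, both conditions read $p>(n-m+1)/(n-m+2)$.*

Solving the inequality in (a) for $m'$ gives the exact cost, in groups, of removing randomness.

**Corollary 18.** *Let $2/3<p\le1$. The largest $m'$ such that every disjoint class in $\mathbf{Prob}_p[m,n]\mathbf{MultEx}$ is in $[m',n]\mathbf{MultEx}$ is*

$$\max\left(1,\ n-\left\lfloor\frac{(n-m)p}{2p-1}\right\rfloor\right).$$

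## 4. Some extensions

We now let languages overlap. With finite intersections there is still a cut-off below 1, but it can be exponentially close to 1.

**Theorem 19.** *Let $2\le m<n$ and $d=n-m$.*

*(a) Let $S\le m^n$ be the number of partitions of $n$ objects into $m$ non-empty parts, and suppose $p>1-1/(2S+1)$. Every class in $\mathbf{Prob}_p[m,n]\mathbf{MultEx}$ whose members have finite pairwise intersections is in $[m,n]\mathbf{MultEx}$.*

*(b) Let $b\ge2^{d+1}/(d+3)$ be the number of partitions of $d+2$ objects into two parts whose sizes differ by at most one. Some class of finite languages is in $\mathbf{Prob}_{1-1/b}[m,n]\mathbf{MultEx}-[m,n]\mathbf{MultBc}$.*

**Proof.** (a) By merging grammars, assume that no conjecture has more than $m$ of them. Choose a rational $\varepsilon$ with $1-p<\varepsilon<1/(2S+1)$. As in Proposition 12(c), search in the limit for a sound certificate $(t,H,v)$ of weight $2\varepsilon$ whose conjectures have exactly $m$ grammars, together with an ordering $h(1),\dots,h(m)$ of each $h\in H$ and a number $x_0$. We require, for all $h,h'\in H$, that

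(i) $W_{h(i)}$ and $W_{h'(i)}$ agree below $x_0$, for each $i$;

(ii) $W_{h(i)}\cap W_{h'(j)}$ has no element $\ge x_0$, for $i\ne j$.

Both conditions are decidable in the limit.

Such data exist. For some partition of the input family into $m$ groups, the conjectures describing it have $\mu$-weight at least $p/S>2\varepsilon$. The unions of distinct groups have finite intersections. So Proposition 12(b) supplies a suitable certificate.

Now consider any data found. Correct conjectures all have the same union. By (i) and (ii), the correct members of $H$ therefore have the same $i$th set, for each $i$. They weigh more than $\varepsilon$, and the other members weigh less than $\varepsilon$. Hence the $m$ sets $\{x\mid v(\{h\in H\mid x\in W_{h(i)}\})>\varepsilon\}$ form a correct conjecture.

(b) Put $\ell=d+2\le n$. For $J\subseteq\{1,\dots,\ell\}$ with $|J|\le\ell/2$, define a block $\mathcal B^J=\{L_1,\dots,L_n\}$. Let $L_i=\{i\}$ if $i\in J$ or $i>\ell$, and let $L_i=\{0,i\}$ otherwise. All these blocks have union $\{0,\dots,n\}$.

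We take one learner for each of the $b$ balanced partitions $\{A,B\}$ of $\{1,\dots,\ell\}$. It outputs $\{i\}$ for every datum $i>\ell$. If all of $1,\dots,\ell$ have appeared, it also outputs $A\cup\{0\}$ and $B\cup\{0\}$. Otherwise it also outputs the set of data that are at most $\ell$, provided this set is non-empty. This learner $d$-handles $\mathcal B^J$ unless $A\subseteq J$ or $B\subseteq J$. By the size bound, that requires $J\in\{A,B\}$. So at most one learner fails on each block.

Suppose $h$ is $m$-correct for $\mathcal B^\emptyset$. Since $n-\ell=m-2$, the first $\ell$ languages meet at least two groups. Thus, for some $g\in h$, the set $J=W_g\cap\{1,\dots,\ell\}$ is non-empty and has size at most $\ell/2$. As $0\in W_g$, the conjecture is incorrect for $\mathcal B^J$.

No conjecture is therefore $m$-correct for all of these finitely many blocks. On a fixed text for their union, every $\mathbf M_j$ fails to $\mathbf{Bc}$-learn one of them in $m$ groups. Apply Proposition 6. ∎

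Part (a) rests on a test, decidable in the limit, which guarantees that two correct conjectures agree. With infinite intersections, conjectures can agree for a long time and then drift apart. The last construction uses this to keep the success probability from being raised at all.

**Theorem 20.** *Suppose $m\ge2$, $n\ge4m-2$ and $0<p<q\le1$. Then*

$$\mathbf{Prob}_p[m,n]\mathbf{MultEx}-\mathbf{Prob}_q[m,n]\mathbf{MultEx}\ne\emptyset.$$

**Proof.** Choose positive integers $r,a,b,D$, with $b\le a$, such that

$$\alpha=\frac a{2a-b}\quad\text{satisfies}\quad p\le\frac\alpha r\quad\text{and}\quad\frac{\alpha+1/a}{r}+\frac1D<q.\tag{1}$$

To do so, take a rational $p_0\in[p,q)$, and put $r=\lfloor1/p_0\rfloor$ and $\alpha=rp_0\in(1/2,1]$. Write $2-1/\alpha=b/a$ with $a$ large, and take $D$ large. Also choose integers $n_1,\dots,n_{m-1}\ge4$ with sum $n-2$.

We first describe a finite system of sets. The *states* are $0,\dots,a-1$. Put $\rho(c)=\lfloor cb/a\rfloor$. State $c$ has two *nodes*, $(c,\rho(c))$ and $(c,\rho(c)+1)$. The second coordinate of a node is its *rank*. For a node $\nu$, let $S(\nu)$ consist of $\nu$ and all nodes of smaller rank.

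**Claim 21.** *(a) A chain under inclusion contains $S(\nu)$ for at most $b+1$ nodes $\nu$.*

*(b) There are $a$ sequences of nodes, called tracks, along which both state and rank strictly increase, such that each state is visited by exactly $b$ tracks.*

**Proof.** Distinct nodes of equal rank give incomparable sets, and all ranks lie in $\{0,\dots,b\}$. This proves (a).

For $0\le i<a$, let track $i$ consist of the pairs $(\lfloor x/b\rfloor,\lfloor x/a\rfloor)$ with $0\le x<ab$ and $x\equiv i\pmod a$. Since $b\le a$, these pairs are nodes, and both coordinates strictly increase along the track. State $c$ corresponds to $x=cb,\dots,cb+b-1$, and these numbers have distinct residues modulo $a$. □

A *label* $\lambda$ is a finite sequence over $\{1,\dots,D\}$. For each label we use the following points, coded as distinct natural numbers:

- a *tag* $\mathrm{tag}(\lambda)$;
- *markers* $\mathrm{mark}(\lambda,y)$, for $1\le y\le r$;
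- for each $i\in N$, a copy $Y_{\lambda,i}$ of the set of nodes;
- for $1\le j<m$, a *grid* $Z_{\lambda,j}$, which is a copy of $\{1,\dots,n_j\}^D$.

Let $X_\lambda$ consist of the markers and the copies of nodes with label $\lambda$, and let $X=\bigcup_\lambda X_\lambda$. Fix texts $T_\lambda$, computable uniformly in $\lambda$, for

$$U_\lambda=X\cup\{\mathrm{tag}(\lambda)\}\cup Z_{\lambda,1}\cup\dots\cup Z_{\lambda,m-1}.$$

For a label $\lambda$ of length $e$, we run the following effective process against $\mathbf P_e$ on $T_\lambda$. List all certificates of weight $\alpha$. Phase $i$ deals with the $i$th certificate $(t,H,v)$ and starts in state $0$. For $h\in H$, let $J_h^u$ be the set of nodes whose copies in $Y_{\lambda,i}$ belong to $W_{g,u}$ for every $g\in h$. Say that $h$ *fits* state $c$ at step $u$ if $J_h^u=S(\nu)$ for one of the two nodes $\nu$ of $c$.

> **Step $u$**, in phase $i$ and state $c$.
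>
> If $T_\lambda[u]$ shows the certificate to be unsound, start phase $i+1$.
>
> Otherwise, if the members of $H$ that fit $c$ weigh more than $\alpha(b+1)/a$, move to state $c+1$.

The second instruction never applies in state $a-1$. Indeed, $J_h^u$ increases with $u$, so by Claim 21(a) each $h$ fits at most $b+1$ states during a phase. Summed over all states, the fitting weights are thus at most $\alpha(b+1)$. Leaving all $a$ states would require more.

We define sets $S^-_\lambda\subsetneq S^+_\lambda$ according to the outcome. If there are infinitely many phases, let $S^-_\lambda=\emptyset$ and $S^+_\lambda=\bigcup_iY_{\lambda,i}$. Otherwise there are a final phase $i$ and a final state $c$. In this case, obtain $S^-_\lambda$ and $S^+_\lambda$ by adding to $\bigcup_{i'<i}Y_{\lambda,i'}$ the copies in $Y_{\lambda,i}$ of $S(c,\rho(c))$ and $S(c,\rho(c)+1)$, respectively.

**Claim 22.** *There are $2a-b$ sequences of grammars, computable uniformly in $\lambda$, at least $a$ of which converge to a grammar for $S^-_\lambda$ or $S^+_\lambda$.*

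**Proof.** For each track, use one fixed grammar that simulates the process. When phase $i$ ends, it enumerates $Y_{\lambda,i}$. When phase $i$ enters a state in which the track has a node $\nu$, it enumerates the copy of $S(\nu)$ in $Y_{\lambda,i}$. Each of the other $a-b$ sequences gives, at step $u$, the canonical grammar for the finite set that would be $S^-_\lambda$ if the current phase and state were final.

If there are infinitely many phases, all $a$ track grammars enumerate $S^+_\lambda$. Otherwise, the $b$ tracks visiting the final state give $S^-_\lambda$ or $S^+_\lambda$, because $S(\nu)$ increases along a track. In this case the other $a-b$ sequences converge to a grammar for $S^-_\lambda$. □

For $1\le y\le r$ and $1\le w\le D$, we define a family $\mathcal F_{\lambda,y,w}$ of $n$ languages with union $U_\lambda$. It has two *tagged* languages, $K_{\lambda,y}(S^-_\lambda)$ and $K_{\lambda,y}(S^+_\lambda)$, where

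$$K_{\lambda,y}(S)=(X-X_\lambda)\cup\{\mathrm{tag}(\lambda),\mathrm{mark}(\lambda,y)\}\cup S.$$

For each $j$ with $1\le j<m$, it also has a *bundle* of $n_j$ languages,

$$X\cup\{z\in Z_{\lambda,j}\mid z_w=l\},\qquad1\le l\le n_j.$$

We shall use the following property of grids twice.

(∗) For a non-empty proper subset of a grid, there is at most one $w$ such that membership depends only on coordinate $w$.

**Claim 23.** *If $\lambda$ has length $e$, then for some $y,w$ the probability that $\mathbf P_e$ $\mathbf{Ex}$-learns $\mathcal F_{\lambda,y,w}$ in $m$ groups on $T_\lambda$ is less than $q$.*

**Proof.** We average over $y$ and $w$. Say that $h$ *cuts* if, for some $g\in h$ and some $j$, the set $W_g\cap Z_{\lambda,j}$ is a non-empty proper subset of the grid. By (∗), a conjecture that cuts is correct for at most one value of $w$.

Let $C$ be the set of conjectures that do not cut and are $m$-correct for some $\mathcal F_{\lambda,y,w}$. Such a conjecture $h$ keeps each of the $m-1$ bundles within one group. So some group consists of tagged languages only. Every bundle language contains $X$, and the two tagged languages are nested. Therefore

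$$X_\lambda\cap\bigcap_{g\in h}W_g=\{\mathrm{mark}(\lambda,y)\}\cup S\quad\text{for some }S\in\{S^-_\lambda,S^+_\lambda\}.\tag{2}$$

In particular, $h$ determines $y$. The average success probability is thus at most $1/D+\mu(C)/r$.

If there are infinitely many phases, no certificate of weight $\alpha$ is sound. Then $\mu(C)\le\alpha$ by Proposition 12(b).

Otherwise, the certificate $(t,H,v)$ of the final phase is sound. By (2), every member of $H\cap C$ fits the final state at all large steps. That state is never left, so $v(H\cap C)\le\alpha(b+1)/a$. Proposition 12(a) gives

$$\mu(C)\le1-v(H-C)\le1-\alpha+\frac{\alpha(b+1)}a=\alpha+\frac\alpha a.$$

In both cases, (1) shows that the average is less than $q$. □

Inductively, put $\lambda_e=(w_0,\dots,w_{e-1})$, and choose $y_e,w_e$ by applying Claim 23 to $\lambda_e$. Let

$$\mathcal L=\bigcup_e\mathcal F_{\lambda_e,y_e,w_e}.$$

By Claim 23, $\mathcal L\notin\mathbf{Prob}_q[m,n]\mathbf{MultEx}$.

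**Claim 24.** $\mathcal L\in\mathbf{Prob}_p[m,n]\mathbf{MultEx}$.

**Proof.** The union of $n$ members of $\mathcal L$ contains finitely many tags and grid points, and the learner finds them all in the limit. Let $\lambda_e$ be the longest label among these points. The learner arranges the input languages into *pieces* as follows.

- For a grid with label $\lambda_{e'}$, $e'<e$, it reads $w_{e'}$ from $\lambda_e$. It then knows which languages of that bundle are present. Each of them is a piece.
- If a non-empty proper subset of a grid with label $\lambda_e$ is present, it finds $w_e$ by (∗). Again, each input language from that bundle is a piece.
- If a whole grid with label $\lambda_e$ is present, its whole bundle is present and forms one piece.
- It pairs off the tags in a fixed order. The input languages carrying the two tags of a pair form one piece. This piece has at most four members, and its union is $X$ together with the two tags.

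The union of each piece is $X$ together with a known finite set. At most one tag, carried by at most two input languages, is left over.

Suppose there are at least $m$ pieces. The learner adds the left-over languages, if any, to the first piece. This adds only their tag to its union. It outputs grammars for the resulting unions, and these are correct.

Suppose there are at most $m-1$ pieces. The pieces that are whole bundles have distinct indices $j$, and every other piece has at most $4\le\min_jn_j$ members. So the pieces contain at most $\sum_jn_j=n-2$ languages, and strictly fewer if there are fewer than $m-1$ pieces. It follows that there are exactly $m-1$ pieces and exactly two left-over languages. These are the two tagged languages with some known label $\lambda$.

In this case the learner uses two independent uniform choices, made once for the whole run: a number $y\in\{1,\dots,r\}$, and one of the $2a-b$ sequences of Claim 22. Let $g$ be the current grammar in that sequence. The learner outputs a grammar for $K_{\lambda,y}(W_g)$ and grammars for the $m-1$ pieces, adding $\mathrm{tag}(\lambda)$ to the first piece.

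With probability at least $\frac1r\cdot\frac a{2a-b}\ge p$, the grammars for $K_{\lambda,y}(W_g)$ converge to a grammar for one of the two left-over languages. The limit conjecture is then correct, with the other left-over language placed in the first piece. □

Claims 23 and 24 prove the theorem. ∎

## 5. Conclusions

For disjoint languages, the differences $n-m$ and $n'-m'$, which govern the deterministic results of [4], also determine how much unreliability their explanatory simulation tolerates. For fixed $m\ge2$, the failure probability that can be removed without losing a group is of order $1/n$ for disjoint languages. It is $2^{-\Theta(n)}$ for finite intersections, and zero for arbitrary intersections once $n\ge4m-2$.

Three questions remain. We have not shown Theorem 14 to be optimal when $s$ does not divide $d$. The bounds of Theorem 19 leave the base of the exponential open for $m\ge3$. Finally, we do not know for which pairs with $2\le m<n<4m-2$ the explanatory cut-off for arbitrary classes is below 1.

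## References

[1] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975) 125–155.

[2] J. Case, C. Lynes, Machine inductive inference and language identification, in: ICALP 1982, Lecture Notes in Computer Science, vol. 140, Springer, 1982, pp. 107–115.

[3] E.M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[4] S. Jain, E. Kinber, Learning multiple languages in groups, Theoretical Computer Science 387 (2007) 67–76.

[5] S. Jain, Y.K. Ng, T.S. Tay, Learning languages in a union, Journal of Computer and System Sciences 73 (2007) 89–108.

[6] S. Jain, A. Sharma, On aggregating teams of learning machines, Theoretical Computer Science 137 (1995) 85–108.

[7] S. Jain, A. Sharma, Computational limits on team identification of languages, Information and Computation 130 (1996) 37–60.

[8] L. Meyer, Probabilistic language learning under monotonicity constraints, Theoretical Computer Science 185 (1997) 81–128.

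[9] D. Osherson, S. Weinstein, Criteria of language learning, Information and Control 52 (1982) 123–138.

[10] L. Pitt, Ph.D. thesis, Yale University, 1985.

[11] L. Pitt, Probabilistic inductive inference, Journal of the ACM 36 (1989) 383–433.

[12] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[13] R. Wiehagen, R. Freivalds, E. Kinber, On the power of probabilistic strategies in inductive inference, Theoretical Computer Science 28 (1984) 111–133.
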